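\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Special Case}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\newcommand{\vgp}{\textsc{vgp}}

\title{The Variational Gaussian Process with Data on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational Gaussian process (\vgp) is a family of approximate
posteriors. Its universal approximation theorem asserts that the
Kullback--Leibler (KL) divergence from the family to the posterior can be
made arbitrarily small. We give a one-page proof by dominated convergence.
The idea is to put all the variational data on one line, so that the
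Gaussian process reduces to an explicit Gaussian smoothing. Read literally,
the original statement is false: a continuous quantile function does not
suffice. We replace that hypothesis by one that is necessary and sufficient,
so the proof covers every posterior for which the conclusion is true. With a
suitable mean-field layer, this includes all continuous positive densities.
\end{abstract}

\section{Introduction}

Variational inference can be no more accurate than the best member of the
family it searches. \citet{tran2016} introduced the \vgp{} to remove this
limit. It passes a Gaussian input through a random function, drawn from a
Gaussian process conditioned on adjustable ``variational data.'' Their
Theorem~1 asserts that, for a posterior $p$ on $\R^d$ with a continuous
quantile function, some sequence of \vgp s $q_k$ satisfies
$\KL{q_k}{p}\to0$.

Their argument interpolates the quantile function on finer and finer
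$d$-dimensional grids. To complete it, one would have to show that Gaussian
kernel interpolants converge, and then pass from convergence of maps to
convergence in KL. The second step cannot be carried out under the stated
hypothesis. For example, the uniform distribution on a triangle has a
continuous quantile function, and every \vgp{} has divergence at least
$\log2$ from it.

This paper takes a route that needs neither step. It makes three
contributions:
\begin{enumerate}
\item We give a short, complete proof of universal approximation for the
point-mass mean-field layer, which is the one used in the original argument.
The proof involves no quantile function, no grid, and no estimate of
interpolation error.
\item We show that its hypothesis cannot be weakened. For a posterior
density that violates it, the divergence is infinite at every setting of the
parameters.
\item We deduce, by a change of variables, the result for every posterior
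that a \vgp{} with \emph{any} mean-field layer can approximate. Thus every
true instance of the original theorem is proved.
\end{enumerate}

\textbf{Technical summary.}
Split the latent input as $\xi=(u,\eta)$, with $u$ a scalar, and place the
sources of the variational data on the line $\eta=0$. The position $u$ along
the line selects an approximate posterior sample. The distance $|\eta|$ from
the line sets the amount of Gaussian noise added to it. No amount of data on
the line removes this noise, so all the resulting densities lie below one
multiple of a Gaussian. Under that envelope, pointwise convergence of
densities implies convergence of their divergences.

\section{Variational Gaussian Process}

We recall the model, note what it requires of a posterior, and then state
that these requirements are enough.

\subsection{Variational models}

Write $p$ for the posterior of $z\in\R^d$, suppressing the observations. We
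use one letter for a distribution and its density, and $\varphi_v$ for the
density of $\cN(0,vI_d)$. A \emph{mean-field layer} is a product of Markov
kernels $Q(dz\mid\lambda)=\prod_iQ_i(dz_i\mid\lambda_i)$. Mixing it over a
distribution $\pi$ of $\lambda$ gives a hierarchical variational model
$q=\pi Q$ \citep{ranganath2016}. The \emph{point-mass layer} sets
$z=\lambda$, so that $q=\pi$.

We use three standard properties of the divergence.
\begin{itemize}
\item[(a)] If $q(S)=1$, then $\KL{q}{p}\ge-\log p(S)$, with equality for
$q=p(\cdot\mid S)$.
\item[(b)] Applying one measurable map to both arguments does not increase
the divergence.
\item[(c)] If $\rho\le Cq$ for a constant $C$ and $\KL{q}{p}<\infty$, then
$\KL{\rho}{p}<\infty$.
\end{itemize}
The first two follow from Jensen's inequality. The third holds because
$\KL{q}{p}$ is finite exactly when $x=dq/dp$ exists and $x\log^+x$ is
$p$-integrable.

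\subsection{Variational Gaussian processes}
\label{sec:vgp}

Choose an input dimension $c$, positive parameters
$\theta=(\sigma^2,\omega_1,\dots,\omega_c)$, and the kernel
\[
K(s,s')=\sigma^2\exp\Big(-\frac12\sum_{j=1}^c\omega_j(s_j-s'_j)^2\Big).
\]
The variational data $\cD=\{(s_n,t_n)\}_{n=1}^m$ consist of distinct sources
$s_n\in\R^c$ and targets $t_n\in\R^d$. Let $f_1,\dots,f_d$ be independent
centered Gaussian processes with this kernel, conditioned on $f(s_n)=t_n$.
The \vgp{} is $q(\cdot\,;\theta,\cD)=\pi Q$, where $\pi$ is the law of
$\lambda=f(\xi)$ for an independent $\xi\sim\cN(0,I_c)$. The formulas for
Gaussian conditioning give
\begin{equation}
\label{eq:vgp}
\pi(\lambda)=\E\big[\varphi_{v(\xi)}(\lambda-\mu(\xi))\big],\qquad
\mu(\xi)=K_{\xi s}K_{ss}^{-1}t,\qquad
v(\xi)=\sigma^2-K_{\xi s}K_{ss}^{-1}K_{\xi s}^\top .
\end{equation}
Here $K_{ss}$ is the kernel matrix of the sources, $K_{\xi s}$ is the row
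$(K(\xi,s_n))_n$, and $t$ has rows $t_n$. The kernel is strictly positive
definite, so $K_{ss}$ is invertible and $0<v\le\sigma^2$ away from the
sources.

Every such $\pi$ has a Gaussian component. Indeed, for some $B,\tau>0$ the
event $\{|\mu|\le B,\ v\ge2\tau\}$ has positive probability. On it, the
integrand in \eqref{eq:vgp} is at least
$(2\pi\sigma^2)^{-d/2}e^{-(|\lambda|^2+B^2)/2\tau}$. Hence
\begin{equation}
\label{eq:component}
\varphi_\tau\le C\pi\qquad\text{for some }\tau,C>0.
\end{equation}
By (c), a \vgp{} with the point-mass layer can have finite divergence from
$p$ only if
\begin{equation}
\label{eq:finite}
\KL{\varphi_\tau}{p}<\infty\qquad\text{for some }\tau>0.
\end{equation}

\subsection{Universal approximation theorem}

To see why \eqref{eq:finite} should also suffice, give $u$ the kernel weight
$1$ and each coordinate of $\eta$ a small weight $\delta$. Imagine that the
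data fix $f(u,0)=g(u)$ along the whole line. Then $f(u,\eta)$ is distributed
as
\[
w\,g(u)+\sigma\sqrt{1-w^2}\,\zeta,\qquad
w=e^{-\delta|\eta|^2/2},\qquad\zeta\sim\cN(0,I_d).
\]
For small $\delta$ this is a slightly smoothed copy of $g(u)$, and $g(u)$
can have any distribution we like. The proof approximates this picture with
finitely many data.

\begin{theorem}[Universal approximation]
\label{thm:main}
Let $p$ be a probability density on $\R^d$, and use the point-mass layer. If
\eqref{eq:finite} holds, then there are parameters $(\theta_k,\cD_k)$, with
$c=d+2$, such that
\[
\lim_{k\to\infty}\KL{q(\cdot\,;\theta_k,\cD_k)}{p}=0.
\]
If \eqref{eq:finite} fails, the divergence is infinite for all $c$, $\theta$
and $\cD$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Condition \eqref{eq:finite} asks
for no continuity and no moments. It holds, for example, whenever
$\log p(z)\ge-Ce^{C|z|^2}$ for some $C$.

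The original statement leaves the mean-field layer open. Other layers reach
more posteriors, such as those with bounded or discrete coordinates, and
Theorem~\ref{thm:main} accounts for all of them.

\begin{theorem}[General mean-field layers]
\label{thm:general}
For a probability distribution $p$ on $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some mean-field layer, there are \vgp s $q_k$ with
$\KL{q_k}{p}\to0$.
\item[(ii)] Some product distribution
$\rho=\rho_1\otimes\dots\otimes\rho_d$ satisfies $p\ll\rho$ and
$\KL{\rho}{p}<\infty$.
\end{enumerate}
In that case one may take $c=d+2$ and a layer $z_i=\psi_i(\lambda_i)$ with
each $\psi_i$ nondecreasing.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Appendix~\ref{app:special}
verifies (ii) for every continuous positive density and gives the
counterexamples to the original wording.

\section{Related work}

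The closest work is Appendix~B of \citet{tran2016}, and we know of no other
argument for their theorem. It takes the point-mass layer and $c=d$,
replaces the Gaussian input by a uniform one, and conditions on the values
of the quantile function on dyadic grids. It ends by asserting that the
conditioned maps converge. That text is shorter than our proof, but it never
bounds the divergence. For the uniform posterior on $[0,1]$, each
distribution it constructs has mass outside $[0,1]$, so each has infinite
divergence. Our proof avoids the convergence of interpolants by reading the
targets off a finite sum of kernels, which the conditional mean reproduces
exactly. It also keeps the Gaussian input.

Transporting a scalar input and then adding Gaussian noise is the idea
behind the nonlinear latent variable models of \citet{kundu2014}.
\citet{plummer2021} use those models as variational families. There the
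noise level is a separate parameter. In a \vgp{} with the point-mass layer,
it is determined by the data and vanishes at each source. Placing the
sources on a line is the device we add to control it.

For Gaussian mixtures, \citet{huix2024} bound $\KL{q}{p}$ when $p$ is itself
a mixture of Gaussians with the same variance. \citet{nguyen2026} treats
$\KL{p}{q}$, combining pointwise convergence with uniform integrability, and
shows that a second moment is necessary. \citet{plummer2025} studies how
tails enable or obstruct universality in semi-implicit variational
inference. We do not use these results.

The remaining ingredients are classical. The smoothing is Mehler's formula
for the Ornstein--Uhlenbeck semigroup \citep{bakry2014}, run for a random
time. Density of translates goes back to \citet{wiener1932}, and the duality
argument we give for it is familiar from \citet{cybenko1989} and
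\citet{micchelli2006}. Coordinatewise changes of variables are standard in
variational inference \citep{kucukelbir2017}.

\section{Discussion}

With the point-mass layer and a posterior density, the infimum of the
divergence over \vgp s is zero as soon as it is finite. Data on a single
line are enough to show this. The result gives no rate, and it concerns the
exact divergence, not the auxiliary bound optimized in practice. Like the
original argument, ours chooses the input dimension. We take $c=d+2$ to make
one integral converge, and do not claim that this is the least possible.

\appendix

\section{Special cases of the posterior}
\label{app:special}

These examples mark the scope of the theorems. The proofs in
Appendices~\ref{app:main} and~\ref{app:general} do not depend on them.

\begin{example}
Condition (ii) holds for every continuous positive density on $\R^d$, every
distribution on $\R$, and every positive mass function on a finite product
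set.
\end{example}

For the second take $\rho=p$, and for the third take $\rho$ uniform. For the
first, let $L(r)=\max_{\|z\|_\infty\le r}|\log p(z)|$ and
$\rho_i(x)\propto e^{-x^2}/(1+L(|x|))$. Then $\rho$ is bounded and positive,
and $|\log p(z)|\le\sum_iL(|z_i|)$ is $\rho$-integrable.

\begin{example}
A continuous quantile function does not suffice, whatever the mean-field
layer.
\end{example}

Let $p$ be uniform on $T=\{0<z_2<z_1<1\}$. Its quantile function, formed
from successive conditional quantiles \citep{rosenblatt1952}, is
$(y_1,y_2)\mapsto(\sqrt{y_1},\,y_2\sqrt{y_1})$. This map is continuous on
$[0,1]^2$ and carries the uniform distribution to $p$.

Suppose a \vgp{} $q=\pi Q$ has finite divergence, so that $q(T)=1$. Since
$\pi>0$, it has the same null sets as the product distribution
$\varphi_1Q$. Independent variables with $z_2<z_1$ almost surely are
separated by a constant, namely $a=\operatorname{ess\,sup}z_2$. Thus $q$ is
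carried by $[a,1]\times[0,a]$, whose $p$-mass is $2a(1-a)\le1/2$. By (a),
$\KL{q}{p}\ge\log2$.

\begin{example}
A strictly positive density does not suffice, whatever the mean-field layer.
\end{example}

This is the hypothesis in the informal restatement of the theorem by
\citet{tran2016}. Enumerate the rationals as $u_1,u_2,\dots$ and put
\[
H(x)=\sum_n|x-u_n|^{-1}\,\mathbf 1\{0<|x-u_n|<2^{-n}\}.
\]
By Borel--Cantelli the sum is finite almost everywhere; reset it to zero
elsewhere. It is integrable on no interval. Take
$p(z)\propto\varphi_1(z)e^{-H(z_1-z_2)}$ on $\R^2$.

Under a product density $\rho$, the density of $z_1-z_2$ is a convolution of
two densities. Capping both at height $1$ gives a smaller convolution that
is continuous and not identically zero. So this density is bounded away from
zero on some interval, and
\[
\KL{\rho}{p}=\KL{\rho}{\varphi_1}+\E_\rho H(z_1-z_2)+\text{const}=\infty.
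\]
A product distribution without a density also has infinite divergence. By
\eqref{eq:component}, every \vgp{} dominates a multiple of a product
distribution $\varphi_\tau Q$, so by (c) its divergence is infinite too.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
The last assertion was proved in Section~\ref{sec:vgp}. Assume
\eqref{eq:finite}, so that $\gamma=\varphi_\tau$ satisfies
$\int\gamma\,|\log p|<\infty$. For densities $r_k$ and $r$,
\begin{equation}
\label{eq:dct}
r_k\le C\gamma\ \text{ and }\ r_k\to r\text{ a.e.}
\quad\Longrightarrow\quad\KL{r_k}{p}\to\KL{r}{p}.
\end{equation}
This is dominated convergence: $|x\log x|\le\sqrt x+x^2$ gives
$|r_k\log(r_k/p)|\le\sqrt{C\gamma}+(C\gamma)^2+C\gamma|\log p|$.

Fix $\varepsilon>0$ and set $\sigma^2=\tau/2$. Write the standard Gaussian
input as $\xi=(u,\eta)\in\R\times\R^{d+1}$. We construct a \vgp{} with
divergence below $\varepsilon$.

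\textbf{Truncate.}
Let $h$ be $p$ conditioned on $A=\{z:|z|\le M,\ p(z)\le M\}$. For large $M$,
$\KL{h}{p}=-\log p(A)<\varepsilon$. Also $h\le C_0\varphi_{\sigma^2}$ for
some $C_0$. Every distribution on $\R^d$ is a Borel image of a uniform
variable \citep[Lemma~3.22]{kallenberg2002}, so there is a bounded Borel
$g:\R\to\R^d$ with $g(u)\sim h$.

\textbf{Smooth.}
For $\delta>0$ put $w=e^{-\delta|\eta|^2/2}$ and
\[
h_\delta(z)=\E\big[\varphi_{\sigma^2(1-w^2)}(z-w\,g(u))\big].
\]
Averaging over $u$ alone gives
$[w^{-d}h(\cdot/w)]*\varphi_{\sigma^2(1-w^2)}$. This density is at most
$C_0\varphi_{\sigma^2w^2}*\varphi_{\sigma^2(1-w^2)}
=C_0\varphi_{\sigma^2}\le2^{d/2}C_0\gamma$. As $w\to1$ it tends to $h$ in
$L^1$, by continuity of dilation and because Gaussians form an approximate
identity. Averaging over $\eta$, we get $h_\delta\le2^{d/2}C_0\gamma$ and
$h_\delta\to h$ in $L^1$ as $\delta\to0$, hence almost everywhere along a
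sequence. By \eqref{eq:dct} we may fix $\delta$ with
$\KL{h_\delta}{p}<\varepsilon$.

\textbf{Choose the data.}
Let $\kappa(x)=e^{-x^2/2}$ and enumerate the rationals as $u_1,u_2,\dots$.
The functions $\kappa(\cdot-u_n)$ span a dense subspace of $C_0(\R)$.
Indeed, a finite signed measure $\nu$ that annihilates them has
$\nu*\kappa=0$ by continuity, so $\hat\nu\hat\kappa=0$ and $\nu=0$. By
Lusin's theorem, $g$ is an almost everywhere limit of uniformly bounded
continuous functions of compact support. So there are sums
\[
g_k=\sum_{n\le m_k}a_{kn}\,\kappa(\cdot-u_n),\qquad
a_{kn}\in\R^d,\quad m_k\ge k,
\]
with $g_k\to g$ almost everywhere and $|g_k|\le B$ for one constant $B$.
Let $q_k$ be the \vgp{} with
\[
\theta=(\sigma^2,1,\delta,\dots,\delta),\qquad
s_n=(u_n,0),\qquad t_n=g_k(u_n)\qquad(n\le m_k).
\]
Write $G=(\kappa(u_n-u_l))_{n,l}$, let $y$ be the column
$(\kappa(u-u_n))_n$, and let $a$ have rows $a_{kn}$. Then
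$K_{ss}=\sigma^2G$, $K_{\xi s}=\sigma^2w\,y^\top$ and $t=Ga$, so
\eqref{eq:vgp} becomes
\[
\mu_k=w\,g_k(u),\qquad v_k=\sigma^2(1-w^2b_k),\qquad b_k=y^\top G^{-1}y.
\]
We have $b_k\le1$ because the variance at $(u,0)$ is nonnegative. We have
$b_k\ge y_n^2/G_{nn}=\kappa(u-u_n)^2$ for each $n\le m_k$, by
Cauchy--Schwarz. The $u_n$ are dense, so $b_k\to1$.

\textbf{Pass to the limit.}
Almost surely, then, $\mu_k\to w\,g(u)$ and $v_k\to\sigma^2(1-w^2)>0$. From
$\sigma^2(1-w^2)\le v_k\le\sigma^2$ and $|z-\mu_k|^2\ge|z|^2/2-B^2$ we get
\[
\varphi_{v_k}(z-\mu_k)\le C_1(1-w^2)^{-d/2}\,\gamma(z)
\le C_1\Big(1+\frac1{\delta|\eta|^2}\Big)^{d/2}\gamma(z),
\]
with $C_1=2^{d/2}e^{B^2/2\sigma^2}$. The right side has finite expectation,
since $|\eta|^{-d}$ is integrable near the origin of $\R^{d+1}$. Taking
expectations gives $q_k\le C\gamma$ for all $k$, and $q_k\to h_\delta$
pointwise by dominated convergence. By \eqref{eq:dct},
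$\KL{q_k}{p}<\varepsilon$ for large $k$.
\end{proof}

Condition \eqref{eq:finite} entered only through \eqref{eq:dct}. Without it,
the same construction with any $\sigma>0$ approximates every density in
total variation, by Scheff\'e's lemma. Hence every distribution on $\R^d$ is
a weak limit of \vgp s, including the counterexamples of
Appendix~\ref{app:special}.

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\begin{proof}
Assume (ii). Let $\psi_i=F_i^{-1}\circ\Phi$, where $F_i^{-1}$ is the
generalized inverse of the distribution function of $\rho_i$ and $\Phi$ is
the standard normal distribution function. The coordinatewise map $\psi$
carries $\varphi_1$ to $\rho$. It therefore carries the density
\[
\tilde p(\lambda)=\varphi_1(\lambda)\,\frac{dp}{d\rho}(\psi(\lambda))
\]
to $p$, and $\KL{\varphi_1}{\tilde p}=\KL{\rho}{p}<\infty$.
Theorem~\ref{thm:main} gives densities $\pi_k$ of the form \eqref{eq:vgp}
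with $\KL{\pi_k}{\tilde p}\to0$. Their images under $\psi$ are \vgp s with
the layer $z_i=\psi_i(\lambda_i)$, and (b) gives (i).

Assume (i), with $q_k=\pi_kQ$. Apply \eqref{eq:component} to one $q_k$ of
finite divergence and put $\rho=\varphi_\tau Q$. This is a product
distribution, and $\KL{\rho}{p}<\infty$ by (c). If $\rho(N)=0$, then
$Q(N\mid\lambda)=0$ for almost every $\lambda$, so $q_k(N)=0$ for all $k$.
By (a), $-\log(1-p(N))\le\KL{q_k}{p}\to0$. Thus $p(N)=0$, and $p\ll\rho$.
\end{proof}

The second half of this proof, and the counterexamples, apply unchanged when
each $\lambda_i$ is a block of several Gaussian process outputs, such as a
mean and a log-variance.

\end{document}
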